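\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dO}{{\partial\Omega}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Error Estimates for the Deep Ritz Method with Boundary Penalty and Measurable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"uller and Zeinhofer bounded the error of the Deep Ritz Method with boundary penalty $\lambda$ for Lipschitz coefficients on $C^{1,1}$ domains. We prove such a bound, for arbitrary ansatz sets, for measurable coefficients on Lipschitz domains. If the coefficients have eigenvalues in $[1/K,K]$ and the domain is convex or $C^{1,1}$, the error due to the penalty is of order $\lambda^{-K/(1+K^2)}$. On convex domains the constant is explicit and independent of the dimension. The exponent is optimal in the class of symmetric elliptic systems, and for scalar equations it is optimal up to a factor $1+K^{-2}$. On a polygon with largest angle $\omega>\pi$, the optimal exponent for scalar equations is exactly $\pi/(\omega K)$ once $K^2>\pi/(\omega-\pi)$. For Lipschitz coefficients we extend the rate $\lambda^{-1}$ to all convex domains. Finally, we derive the optimal scaling of $\lambda$ in terms of the approximation rates of the ansatz classes.
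\end{abstract}

\section{Introduction}

The Deep Ritz Method \cite{EY} solves an elliptic equation by minimizing its energy over a class of neural networks. It needs no mesh, which makes it attractive in high dimensions. It also never differentiates the coefficients, so it applies without change to composite and heterogeneous materials.

Dirichlet conditions are usually imposed by adding a boundary term of strength $\lambda$ to the energy. This introduces an error that no amount of training removes. Increasing $\lambda$ reduces this error but magnifies the approximation error on the boundary. To choose $\lambda$, one has to know how fast the first error decays.

\subsection{Main Contribution and Related Work}

We study the problem
\begin{equation}\label{eq:pde}
-\dive(A\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\dO,
\end{equation}
where $f\in L^2(\Omega)$ and $A$ is symmetric and measurable with eigenvalues in $[1/K,K]$. Any bounds $\alpha\le A\le\beta$ take this form, with $K^2=\beta/\alpha$, after dividing the energy by $\sqrt{\alpha\beta}$. Let $u^*$ be the solution and $u_\lambda$ the minimizer of the penalized energy. We call $u_\lambda-u^*$ the \emph{penalty error}.

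The main theorem of M\"uller and Zeinhofer \cite{MZ} bounds the $H^1$ error of the method by an optimization term, an approximation term and a penalty error $c\lambda^{-1}\norm f_{L^2(\Omega)}$. It assumes that $A$ is Lipschitz and $\dO$ is $C^{1,1}$, and the authors name their use of $H^2$ regularity as a limitation. We remove this limitation. Throughout, we set
\[
s:=\frac{K}{1+K^2}\in(0,\tfrac12].
\]
\begin{itemize}
\item Theorem~\ref{thm:main} covers all measurable $A$, all Lipschitz domains, and systems. On convex or $C^{1,1}$ domains the penalty error is $O(\lambda^{-s})$.
\item Theorem~\ref{thm:sharp} shows that no larger exponent holds for all systems. For scalar equations no exponent larger than $1/K=(1+K^{-2})s$ holds.
\item Theorem~\ref{thm:polygon} finds the exact exponent for scalar equations on every non-convex polygon, when $K$ exceeds an explicit threshold.
\item Theorem~\ref{thm:smooth} contains the estimate of \cite{MZ} and extends it to convex domains. For the Poisson equation on the unit cube one can take $c=3/2$ in every dimension.
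\end{itemize}

The analysis of the penalty method goes back to Babu\v ska \cite{Bab}; see also \cite{Mau}. The rate $\lambda^{-1}$ is stated in \cite{Duan} for $-\Delta+w$ on the unit cube. For the Laplacian and the $p$-Laplacian, expansions in $\lambda$ are known \cite{BBBT,BO}. These rates rely on regularity of the conormal derivative of $u^*$. For measurable $A$ this derivative can be a singular measure, even on a disc \cite{CFK}. For rough scalar operators, \cite{DDEFMM} compares the Robin and Dirichlet Green functions up to multiplicative constants.

The closest quantitative results that we know concern boundary behaviour in the Dirichlet problem. Davies \cite[Section~5]{Dav} deduces from Hardy's inequality that, on a $C^2$ domain, the energy of $u^*$ in a boundary strip of width $\varepsilon$ is $O(\varepsilon^{1/K})$. With Lemma~\ref{lem:strip} below this gives the penalty exponent $1/(2K)$. Our exponent is larger for every $K>1$, by a factor tending to $2$. Like Davies, we use weighted test functions. The gain comes from exploiting a bound on $A+A^{-1}$ instead of separate bounds on $A$ and $A^{-1}$. The number $1-2s$ also occurs in the plane, as the bound of Prause and Smirnov \cite[Theorem~3.1]{PS} for the quadratic integral means of $K$-quasiconformal self-maps of the disc. Their proof uses holomorphic motions, whereas ours works in every dimension and for systems.

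As in \cite{MZ}, integrals are evaluated exactly and the optimization error is treated as a parameter.

\section{Preliminaries}

This section fixes the notation and constructs the weights used in the proof.

\subsection{Sobolev spaces and penalized energies}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with outer normal $\nu$. Solutions take values in $\R^N$, which we suppress in the notation for function spaces. The scalar case is $N=1$. Vectors and matrices carry the Euclidean inner product. For $K\ge1$, let $\mathcal A_K$ be the set of measurable fields $A$ of symmetric linear maps on $\R^{N\times d}$ with
\[
K^{-1}|\xi|^2\le A(x)\xi\cdot\xi\le K|\xi|^2 .
\]
For $\lambda>0$ and $u,v\in H^1(\Omega)$ put
\[
a(u,v)=\int_\Omega A\nabla u\cdot\nabla v,\qquad
a_\lambda(u,v)=a(u,v)+\lambda\int_\dO u\cdot v,
\]
and $E_\lambda(u)=\frac12a_\lambda(u,u)-\int_\Omega f\cdot u$. We write $\norm u_{a_\lambda}^2=a_\lambda(u,u)$ and let $\alpha_\lambda>0$ be the coercivity constant of $a_\lambda$ on $H^1(\Omega)$. By Friedrichs' inequality, $\alpha_\lambda$ is bounded below for $\lambda\ge1$ in terms of $K$ and $\Omega$. The symbols $\precsim$, $\succsim$ and $\sim$ denote inequalities up to constants.

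The minimizer $u_\lambda$ of $E_\lambda$ satisfies $a_\lambda(u_\lambda,\varphi)=\int_\Omega f\cdot\varphi$ for all $\varphi\in H^1(\Omega)$. Hence $e_\lambda:=u_\lambda-u^*$ satisfies
\begin{equation}\label{eq:error}
a_\lambda(e_\lambda,\varphi)=\ell(\varphi):=\int_\Omega f\cdot\varphi-a(u^*,\varphi)\qquad\text{for all }\varphi\in H^1(\Omega).
\end{equation}
The functional $\ell$ vanishes on $H^1_0(\Omega)$.

\subsection{Barriers}

The geometry enters through an \emph{exterior exponent} $\mu\in(0,1]$. If $\Omega$ satisfies a uniform exterior ball condition, we set $\mu=1$. This includes convex and $C^{1,1}$ domains.

In general, there are a cone $\Gamma=\{x: x_d\ge|x|\cos\vartheta\}$ with $0<\vartheta<\pi/2$ and a number $h>0$ such that every boundary point is the vertex of a congruent copy of $\Gamma\cap\overline{B_h}$ that does not meet $\Omega$. We then let $\mu\in(0,1)$ be the degree of the positive homogeneous harmonic function $H$ on $\R^d\setminus\Gamma$ that vanishes continuously on $\partial\Gamma$. For $d=2$ this is $\mu=\pi/(2\pi-2\vartheta)$.

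\begin{definition}
A \emph{$\lambda$-barrier} is a positive scalar Lipschitz function $\phi$ on a neighbourhood of $\overline\Omega$ which satisfies there $-\Delta\phi\ge1$ in the sense of distributions and $|\nabla\phi|\le\lambda\phi$ almost everywhere.
\end{definition}

The minimum of finitely many $\lambda$-barriers is again one, since $\phi+|x|^2/(2d)$ is superharmonic. Mollification also preserves the conditions, so every $\lambda$-barrier is a uniform limit on $\overline\Omega$ of smooth ones. For a smooth $\lambda$-barrier, Green's formula gives
\begin{equation}\label{eq:super}
\int_\Omega\nabla\phi\cdot\nabla\psi+\lambda\int_\dO\phi\psi\ge\int_\Omega\psi\qquad\text{for all }0\le\psi\in W^{1,1}(\Omega).
\end{equation}

\begin{lemma}[Existence of barriers]\label{lem:barrier}
\begin{enumerate}
\item[(i)] There are $C$ and $\lambda_0$, depending only on $\Omega$, such that for $\lambda\ge\lambda_0$ some $\lambda$-barrier satisfies $\phi\le C\lambda^{-\mu}$ on $\dO$ and $\phi\le C$ in $\Omega$.
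\item[(ii)] Let $\Omega$ be convex with inradius $R$. For all $\lambda,\eta>0$ some $\lambda$-barrier satisfies $\phi=R/\lambda+\eta$ on $\dO$ and $\phi\le R^2/2+R/\lambda+\eta$ in $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By compactness and stability under minima, it suffices to find for each $y\in\dO$ a $\lambda$-barrier with $\phi(y)\precsim\lambda^{-\mu}$ and $\phi\precsim1$, uniformly in $y$. Take $y=0$. Let $G$ be the closed exterior ball or truncated cone at $0$, and fix a ball $B_\rho(z)\subset G$. For a large fixed $M$, let $T>0$ solve $-\Delta T=1$ in $B_M\setminus G$ with zero boundary values.

We claim that $T(x)\precsim|x|^\mu$. If $G$ is a ball, this holds because $T$ is smooth up to the boundary. If $G$ is a cone, then for small $\eta>0$ we have $H+\eta x_d\succsim|x|^2$ on $\partial(B_h\setminus\Gamma)$. On the same set $T+|x|^2/(2d)\precsim|x|^2$. Both left-hand sides are harmonic in $B_h\setminus\Gamma$, so the maximum principle proves the claim.

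Let $\varepsilon=4d/(\rho\lambda)\le1$ and $\phi(x)=T(x')$, where $x'=x+\varepsilon(x-z)$. For $x\in\overline\Omega$ we have $\dist(x',G)\ge\varepsilon\rho$, since otherwise $x=(x'+\varepsilon z)/(1+\varepsilon)$ would be an interior point of the convex set $G$. The gradient estimate for the positive harmonic function $T+|\cdot-x'|^2/(2d)$ on $B_{\varepsilon\rho}(x')$ gives $|\nabla T(x')|\le dT(x')/(\varepsilon\rho)$. Thus $|\nabla\phi|\le\lambda\phi/2$ on $\overline\Omega$. Moreover $-\Delta\phi=(1+\varepsilon)^2$ and $\phi(0)=T(-\varepsilon z)\precsim\lambda^{-\mu}$.

(ii) Let $\varrho$ be the signed distance to $\dO$, positive in $\Omega$. It is concave on $\R^d$, with $\varrho\le R$ and $|\nabla\varrho|=1$ almost everywhere. Put $\phi=R\varrho-\varrho^2/2+R/\lambda+\eta$. For test functions $\psi\ge0$,
\[
\int\nabla\phi\cdot\nabla\psi=\int\nabla\varrho\cdot\nabla\big((R-\varrho)\psi\big)+\int\psi\ge\int\psi .
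\]
Also $|\nabla\phi|=R-\varrho<\lambda\phi$ on a neighbourhood of $\overline\Omega$.
\end{proof}

\section{Error estimates for the boundary penalty method}

We first express the two parts of the error through identities and then state the main estimate.

\subsection{A C\'ea lemma and an energy identity}

Let $V\subset H^1(\Omega)$ be any set, for instance a class of neural networks. For $v\in V$ put $\delta=E_\lambda(v)-\inf_VE_\lambda$. Since $E_\lambda(w)-E_\lambda(u_\lambda)=\frac12\norm{w-u_\lambda}_{a_\lambda}^2$ for all $w$, we have
\begin{equation}\label{eq:cea}
\norm{v-u_\lambda}_{a_\lambda}^2=2\delta+\inf_{\tilde v\in V}\norm{\tilde v-u_\lambda}_{a_\lambda}^2 .
\end{equation}
This is the C\'ea lemma of \cite{MZ}. The next lemma integrates a known formula for the derivative of the minimal energy; compare \cite[Lemma~2.5]{BO}.

\begin{lemma}[Energy identity]\label{lem:energy}
For every $\lambda>0$,
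\begin{equation}\label{eq:energy}
\norm{e_\lambda}_{a_\lambda}^2=\int_\Omega f\cdot e_\lambda=\int_\lambda^\infty\norm{u_\tau}_{L^2(\dO)}^2\dd\tau .
\end{equation}
If $\norm{e_\lambda}_{a_\lambda}\le\eta\norm f_{L^2(\Omega)}$ for all $f$, then $\norm{e_\lambda}_{L^2(\Omega)}\le\eta^2\norm f_{L^2(\Omega)}$ for all $f$.
\end{lemma}

\begin{proof}
By \eqref{eq:error}, $a(e_\lambda,u^*)=\ell(u^*)=0$. Taking $\varphi=e_\lambda$ then gives the first equality. Let $J(\lambda)=\int_\Omega f\cdot u_\lambda$. We have
\[
J(\lambda)-J(\tau)=a_\tau(u_\tau,u_\lambda)-a_\lambda(u_\lambda,u_\tau)=(\tau-\lambda)\int_\dO u_\lambda\cdot u_\tau .
\]
Since $\lambda\mapsto u_\lambda$ is continuous in $H^1(\Omega)$, it follows that $J'(\lambda)=-\norm{u_\lambda}^2_{L^2(\dO)}$. The norms $\norm{u_\tau}_{a_\tau}$ are bounded as $\tau\to\infty$. Every weak limit point of $u_\tau$ therefore has zero trace and solves \eqref{eq:pde}. Hence $J(\tau)\to\int_\Omega f\cdot u^*$, which gives the second equality.

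Finally, $f\mapsto e_\lambda$ is a self-adjoint operator on $L^2(\Omega)$ whose quadratic form is $\norm{e_\lambda}_{a_\lambda}^2$. This proves the last assertion.
\end{proof}

\subsection{An error estimate for measurable coefficients}

\begin{theorem}\label{thm:main}
Let $\Omega$ be a bounded Lipschitz domain with exterior exponent $\mu$, let $A\in\mathcal A_K$ and $f\in L^2(\Omega)$, and put
\[
\gamma=\mu s=\frac{\mu K}{1+K^2}.
\]
There is $c$, depending only on $K$ and $\Omega$, such that for all $\lambda\ge1$
\begin{equation}\label{eq:penalty}
\norm{u_\lambda-u^*}_{a_\lambda}\le c\lambda^{-\gamma}\norm f_{L^2(\Omega)},
\end{equation}
and such that for every $V\subset H^1(\Omega)$ and $v\in V$, with $\delta=E_\lambda(v)-\inf_VE_\lambda$,
\begin{equation}\label{eq:main}
\norm{v-u^*}_{H^1(\Omega)}\le\sqrt{\frac{2\delta}{\alpha_\lambda}+\frac1{\alpha_\lambda}\inf_{\tilde v\in V}\norm{\tilde v-u_\lambda}_{a_\lambda}^2}+c\lambda^{-\gamma}\norm f_{L^2(\Omega)}.
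\end{equation}
If $\Omega$ is convex with inradius $R$ and $\lambda\ge2/R$, then for all $d$ and $N$
\begin{equation}\label{eq:convex}
\norm{u_\lambda-u^*}_{a_\lambda}\le\frac R{2s}(\lambda R)^{-s}\norm f_{L^2(\Omega)},\qquad\frac1{\alpha_\lambda}\le K(1+R^2).
\end{equation}
\end{theorem}

\begin{proof}
The key claim is that every $\lambda$-barrier $\phi$ controls the boundary values of $u_\lambda$:
\begin{equation}\label{eq:key}
\lambda\norm{u_\lambda}_{L^2(\dO)}^2\le\frac{(\sup_\dO\phi)^{2s}(\sup_\Omega\phi)^{1-2s}}{4s(1-s)}\norm f_{L^2(\Omega)}^2 .
\end{equation}
We prove it in Section~\ref{sec:complete}. With Lemma~\ref{lem:barrier}(i) it gives $\norm{u_\tau}^2_{L^2(\dO)}\precsim\tau^{-1-2\gamma}\norm f^2_{L^2(\Omega)}$ for $\tau\ge\lambda_0$. Inserting this in \eqref{eq:energy} proves \eqref{eq:penalty} for $\lambda\ge\lambda_0$. For $1\le\lambda\le\lambda_0$ we use $\norm{e_\lambda}_{a_\lambda}\le\alpha_1^{-1/2}\norm f_{L^2(\Omega)}$, which follows from the first equality in \eqref{eq:energy}. Now \eqref{eq:main} follows from \eqref{eq:cea} and the triangle inequality.

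Let $\Omega$ be convex and $\tau\ge2/R$. Lemma~\ref{lem:barrier}(ii) with $\eta\to0$, together with $1-s\ge\frac12$, gives
\[
\norm{u_\tau}^2_{L^2(\dO)}\le\frac{R^2}{2s\tau}(\tau R)^{-2s}\norm f^2_{L^2(\Omega)}.
\]
Integration yields the first part of \eqref{eq:convex}. For the second, take $\psi=|u|^2/\phi$ in \eqref{eq:super}. Since $\nabla\phi\cdot\nabla\psi\le|\nabla u|^2$, we get $\int_\Omega|u|^2/\phi\le K\norm u_{a_\lambda}^2$. Thus $\norm u^2_{L^2(\Omega)}\le KR^2\norm u_{a_\lambda}^2$, and clearly $\norm{\nabla u}^2_{L^2(\Omega)}\le K\norm u_{a_\lambda}^2$.
\end{proof}

The following lower bounds concern the gradient alone, so they apply to both \eqref{eq:penalty} and \eqref{eq:main}. They are proved in Appendix~\ref{app}. Put $k=(K-1)/(K+1)$, so that $s=\frac12-k^2/(1+k^2)$.

\begin{theorem}[Optimality of the rate]\label{thm:sharp}
Let $K>1$ and $d\ge2$. In each of the following cases there are a bounded convex domain $\Omega\subset\R^d$, a field $A\in\mathcal A_K$ and $f\in L^2(\Omega)$ such that
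\begin{equation}\label{eq:lower}
\norm{\nabla(u_\lambda-u^*)}_{L^2(\Omega)}\succsim\lambda^{-\gamma}\qquad\text{for all }\lambda\ge1:
\end{equation}
\begin{enumerate}
\item[(a)] $\gamma>s$ is arbitrary, and $N$ is chosen depending on $K$ and $\gamma$;
\item[(b)] $N=1$ and $\gamma=1/K$;
\item[(c)] $N=1$ and $\gamma=\frac12-c_*k^2$, where $c_*>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{remark}[Limitations]
For scalar equations on convex domains, the optimal exponent lies between $s$ and $\min(1/K,\frac12-c_*k^2)$. It is therefore asymptotic to $1/K$ as $K\to\infty$, and its distance from $\frac12$ has exact order $(K-1)^2$ as $K\downarrow1$. We do not determine its value for fixed $K$. When $\mu<1$, the exponent $\mu s$ need not be optimal; Theorem~\ref{thm:polygon} improves it on polygons.
\end{remark}

\subsubsection{A pointwise inequality}

The value of $s$ comes from the bound $A+A^{-1}\le(K+K^{-1})I=s^{-1}I$.

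\begin{lemma}\label{lem:algebra}
Let $0<\sigma\le s$. There is $\theta=\theta(K,\sigma)\ge0$, positive if $\sigma<s$, such that for all $A\in\mathcal A_K$ and $\xi,Z\in\R^{N\times d}$
\[
A\xi\cdot(\xi-2\sigma Z)-\sigma\big(2\xi\cdot Z-(1+2\sigma)|Z|^2\big)\ge\theta|\xi|^2 .
\]
\end{lemma}

\begin{proof}
Put $\zeta=\xi-\sigma(I+A^{-1})Z$. Expanding $A\zeta\cdot\zeta$ shows that the left-hand side equals
\[
A\zeta\cdot\zeta+\sigma|Z|^2-\sigma^2(A+A^{-1})Z\cdot Z\ \ge\ K^{-1}|\zeta|^2+\sigma(1-\sigma/s)|Z|^2 .
\]
It remains to note that $|\xi|\le|\zeta|+\sigma(1+K)|Z|$.
\end{proof}

\subsubsection{Completing the proof of Theorem~\ref{thm:main}}\label{sec:complete}

Since $2s\le1$, the claim \eqref{eq:key} is a consequence of the following estimate.

\begin{proposition}[Weighted trace estimate]
For every $\lambda>0$ and every $\lambda$-barrier $\phi$,
\[
\lambda\int_\dO\phi^{-2s}|u_\lambda|^2\le\frac1{4s(1-s)}\int_\Omega\phi^{1-2s}|f|^2 .
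\]
\end{proposition}

\begin{proof}
We may assume that $\phi$ is smooth. Write $u=u_\lambda$, $\xi=\nabla u$ and $Z=u\otimes\nabla\phi/\phi$, and let $B$ be the left-hand side of the assertion. Testing the equation for $u$ with $\phi^{-2s}u$ gives
\[
\int_\Omega\phi^{-2s}A\xi\cdot(\xi-2sZ)+B=\int_\Omega\phi^{-2s}f\cdot u .
\]
Taking $\psi=\phi^{-1-2s}|u|^2$ in \eqref{eq:super} gives
\[
\int_\Omega\phi^{-2s}\big(2\xi\cdot Z-(1+2s)|Z|^2\big)+B\ge\int_\Omega\phi^{-1-2s}|u|^2 .
\]
Subtract $s$ times the second relation from the first and apply Lemma~\ref{lem:algebra} with $\sigma=s$. With Young's inequality we obtain
\[
(1-s)B\le\int_\Omega\phi^{-2s}\Big(f\cdot u-s\frac{|u|^2}\phi\Big)\le\frac1{4s}\int_\Omega\phi^{1-2s}|f|^2 .\qedhere
\]
\end{proof}

\subsection{Estimates on polygons}

At a re-entrant corner with large contrast, the optimal exponent can be found for scalar equations as well. Polygons are understood to be Lipschitz domains.

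\begin{theorem}\label{thm:polygon}
Let $\Omega\subset\R^2$ be a polygon with largest interior angle $\omega\in(\pi,2\pi)$, and put $\gamma_0=\pi/(\omega K)$. For all $A\in\mathcal A_K$, the estimates \eqref{eq:penalty} and \eqref{eq:main} hold whenever $0<\gamma\le\gamma_0$ and $\gamma<s$, with $c=c(K,\Omega,\gamma)$. Conversely, some scalar problem on $\Omega$ with $A\in\mathcal A_K$ satisfies \eqref{eq:lower} with $\gamma=\gamma_0$.

In particular, if $K^2>\pi/(\omega-\pi)$, the optimal exponent is $\pi/(\omega K)$ and it is attained.
\end{theorem}

On an L-shaped domain, for example, the worst-case penalty error has exact order $\lambda^{-2/(3K)}$ whenever the contrast $K^2$ exceeds $2$. The proof uses the following standard reduction.

\begin{lemma}\label{lem:strip}
Let $\Omega$ be a bounded Lipschitz domain, $\lambda\ge1$ and $S=\{x\in\Omega:\dist(x,\dO)<1/\lambda\}$. Then
$\norm{e_\lambda}_{a_\lambda}\precsim\norm{\nabla u^*}_{L^2(S)}+\lambda^{-1}\norm f_{L^2(\Omega)}$.
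\end{lemma}

\begin{proof}
Integration along vertical segments in Lipschitz charts gives
\[
\norm{e_\lambda}^2_{L^2(S)}\precsim\lambda^{-1}\norm{e_\lambda}^2_{L^2(\dO)}+\lambda^{-2}\norm{\nabla e_\lambda}^2_{L^2(\Omega)}\precsim\lambda^{-2}\norm{e_\lambda}_{a_\lambda}^2 .
\]
For $\chi=(1-\lambda\dist(\cdot,\dO))_+$ we therefore have $\norm{\nabla(\chi e_\lambda)}_{L^2(\Omega)}\precsim\norm{e_\lambda}_{a_\lambda}$. Since $\ell$ vanishes on $H^1_0(\Omega)$, we have $\norm{e_\lambda}_{a_\lambda}^2=\ell(\chi e_\lambda)$. Now apply the Cauchy--Schwarz inequality to the definition of $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polygon}]
The lower bound is proved in Appendix~\ref{app:corner}. The last assertion follows because $\gamma_0<s$ is equivalent to $K^2>\pi/(\omega-\pi)$. For the upper bound let $u=u^*$, $\norm f_{L^2(\Omega)}=1$ and $\varepsilon=1/\lambda$. By Lemma~\ref{lem:strip} and \eqref{eq:cea}, it suffices to show $\int_S|\nabla u|^2\precsim\varepsilon^{2\gamma}$.

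\emph{Vertices.} We follow the method of \cite{PSp}. Let $e_r,e_\theta$ be the polar frame at a vertex. For $\xi\in\R^{N\times2}$ put $P=(\xi e_\theta)\otimes e_\theta$ and $Q=((A\xi)e_r)\otimes e_r$. Since $P\cdot Q=0$,
\[
|P|^2+|Q|^2=A^{1/2}\xi\cdot(A^{-1/2}P+A^{1/2}Q)\le|A^{1/2}\xi|\sqrt{K(|P|^2+|Q|^2)} .
\]
Hence $|P|^2+|Q|^2\le KA\xi\cdot\xi$. For small $r$ let $F(r)=\int_{\Omega\cap B_r}A\nabla u\cdot\nabla u$. On the arc $\Omega\cap\partial B_r$, Wirtinger's inequality gives $\norm u_{L^2}\le(\omega r/\pi)\norm{\nabla u\,e_\theta}_{L^2}$. Thus, for almost every $r$,
\[
F(r)=\int_{\Omega\cap\partial B_r}u\cdot(A\nabla u)e_r+\int_{\Omega\cap B_r}f\cdot u\le\frac r{2\gamma_0}F'(r)+Cr\sqrt{F(r)} .
\]
Where $F>0$, this says $(r^{-\gamma_0}\sqrt F)'\ge-C\gamma_0r^{-\gamma_0}$. Since $\gamma_0<1$ and $F$ is nondecreasing and bounded, integration from $r$ to a fixed radius gives
\begin{equation}\label{eq:vertex}
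\int_{\Omega\cap B_r}|\nabla u|^2\precsim r^{2\gamma_0}\qquad\text{for all }r>0 .
\end{equation}

\emph{Sides.} Fix $\sigma\in(\gamma,s)$. Let $D_{2r}\subset\Omega$ be a half disc of radius $2r$ with flat side on $\dO$, and let $t$ be the distance to that side. We claim that
\begin{equation}\label{eq:side}
\int_{D_r\cap\{t<\varepsilon\}}|\nabla u|^2\precsim(\varepsilon/r)^{2\sigma}\int_{D_{2r}}\big(|\nabla u|^2+r^2|f|^2\big).
\end{equation}
By scaling, assume $r=1$ and let $\varepsilon>0$ be arbitrary. Take $0\le\chi\in C_c^\infty(B_2)$ with $\chi=1$ on $B_1$, and test the equation with $\chi(t+\varepsilon)^{-2\sigma}u$. For $\xi=\nabla u$ and $Z=u\otimes\nabla t/(t+\varepsilon)$ we have
\[
(t+\varepsilon)^{-2\sigma}\big(2\xi\cdot Z-(1+2\sigma)|Z|^2\big)=\partial_t\big((t+\varepsilon)^{-1-2\sigma}|u|^2\big).
\]
Apply Lemma~\ref{lem:algebra} and integrate this term by parts, using $u=0$ on $\{t=0\}$. This gives
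\[
\theta\int_{D_1}(t+\varepsilon)^{-2\sigma}|\nabla u|^2\precsim\int_{D_2}t^{-2\sigma}|u|\Big(|f|+|\nabla u|+\frac{|u|}t\Big).
\]
Since $t^{-2\sigma}\precsim t^{-1}$ on $D_2$, Hardy's inequality in $t$ proves \eqref{eq:side}.

\emph{Summation.} The part of $S$ within distance $C\varepsilon$ of the vertices contributes $O(\varepsilon^{2\gamma})$ by \eqref{eq:vertex}. Let $C$ be large and $r=2^jC\varepsilon\le\operatorname{diam}\Omega$ with $j\ge0$. The part of $S$ at distance between $r$ and $2r$ from the set of vertices is covered by a bounded number of sets as on the left of \eqref{eq:side}, with radii comparable to $r$. By \eqref{eq:vertex} and \eqref{eq:side} it contributes $O((\varepsilon/r)^{2\sigma}r^{2\gamma})$. Since $\sigma>\gamma$, the sum over $j$ is $O(\varepsilon^{2\gamma})$.
\end{proof}

\subsection{Estimates under higher regularity of the coefficients}

The proof in \cite{MZ} uses the $C^{1,1}$ boundary for $H^2$ regularity and also to extend the conormal derivative of $u^*$ to an $H^1$ function. The second use can be avoided by splitting $f$ into its positive and negative parts.

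\begin{theorem}\label{thm:smooth}
Let $N=1$ and let $A\in\mathcal A_K$ be Lipschitz. Suppose that $\Omega$ is a bounded Lipschitz domain on which $\norm{u^*}_{H^2(\Omega)}\precsim\norm f_{L^2(\Omega)}$ for all $f$. Then \eqref{eq:main} holds with $\gamma=1$ and $c=c(A,\Omega)$ for all $\lambda>0$. If $A=I$ and $\Omega$ is convex with inradius $R$, one can take $c=\sqrt{2+R^2}$.
\end{theorem}

The regularity hypothesis holds on $C^{1,1}$ domains and on convex domains. On convex domains one also has $\norm{D^2u}_{L^2(\Omega)}\le\norm{\Delta u}_{L^2(\Omega)}$ for $u\in H^2(\Omega)\cap H^1_0(\Omega)$. See \cite[Chapters~2 and~3]{Gri} for both facts.

\begin{proof}
By Green's formula, $\ell(\varphi)=-\int_\dO(A\nabla u^*\cdot\nu)\varphi$. The tangential derivatives of $u^*$ vanish, so $\nabla u^*=(\partial_\nu u^*)\nu$ almost everywhere on $\dO$.

Suppose first that $f\ge0$. Testing with the negative part shows $u_\tau\ge0$ for all $\tau$. For $\varphi\ge0$, \eqref{eq:error} then gives $\ell(\varphi)\ge a(e_\tau,\varphi)$, which tends to $0$ as $\tau\to\infty$ by \eqref{eq:energy}. Hence $\partial_\nu u^*\le0$, that is, $\nabla u^*=-|\nabla u^*|\nu$ on $\dO$. Therefore $-A\nabla u^*\cdot\nu$ is the trace of
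\[
w_f:=\frac{A\nabla u^*\cdot\nabla u^*}{|\nabla u^*|}.
\]
The maps $\xi\mapsto\xi_i\xi_j/|\xi|$, extended by $0$ at the origin, are Lipschitz. So $\norm{w_f}_{H^1(\Omega)}\precsim\norm f_{L^2(\Omega)}$.

For general $f$ put $w=w_{f^+}-w_{f^-}$. Then $\ell(\varphi)=\int_\dO w\varphi$, and we conclude in the classical way \cite{Bab}. Taking $\varphi=\lambda e_\lambda-w$ and $\varphi=e_\lambda$ in \eqref{eq:error} gives, respectively,
\[
\lambda^2a(e_\lambda,e_\lambda)\le a(w,w),\qquad\lambda\norm{e_\lambda}_{L^2(\dO)}\le\norm w_{L^2(\dO)} .
\]
Friedrichs' inequality and \eqref{eq:cea} prove the first assertion.

If $A=I$ and $\Omega$ is convex, then $w_{f^\pm}$ is the modulus of the gradient of the solution with data $f^\pm$. Hence
\[
\lambda\norm{\nabla e_\lambda}_{L^2(\Omega)}\le\norm{f^+}_{L^2(\Omega)}+\norm{f^-}_{L^2(\Omega)}\le\sqrt2\norm f_{L^2(\Omega)} .
\]
Here we may take $K=1$ and $s=\frac12$. Then \eqref{eq:key} and Lemma~\ref{lem:barrier}(ii) give $\norm{u_\tau}^2_{L^2(\dO)}\le R\tau^{-2}\norm f^2_{L^2(\Omega)}$ for all $\tau>0$. Lemma~\ref{lem:energy} now yields $\lambda\norm{e_\lambda}_{L^2(\Omega)}\le R\norm f_{L^2(\Omega)}$.
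\end{proof}

\section{Penalization strength and error decay}

Because \eqref{eq:penalty} holds in the energy norm, we only need to approximate $u^*$ rather than every $u_\lambda$. Consider ansatz classes $V_n$ containing functions $\tilde v_n$ with
\begin{equation}\label{eq:approx}
\norm{\tilde v_n-u^*}_{H^1(\Omega)}\precsim n^{-r},\qquad\norm{\tilde v_n}_{L^2(\dO)}\precsim n^{-b},\qquad b\ge r>0 .
\end{equation}

\begin{theorem}[Rates for training with boundary penalty]\label{thm:rates}
Assume \eqref{eq:penalty} with some $\gamma>0$, and let $\lambda_n=n^{2b/(1+2\gamma)}$. If \eqref{eq:approx} holds, then every $v_n\in V_n$ satisfies
\[
\norm{v_n-u^*}_{H^1(\Omega)}\precsim\sqrt{\delta_n}+n^{-\min(r,\,2\gamma b/(1+2\gamma))},\qquad\delta_n=E_{\lambda_n}(v_n)-\inf_{V_n}E_{\lambda_n}.
\]
Assume in addition \eqref{eq:lower} with an exponent $\gamma'$. Then there are classes $V_n$ satisfying \eqref{eq:approx} such that, for every $\lambda>0$, the minimizer of $E_\lambda$ over $V_n$ has $H^1$ error $\succsim n^{-\min(r,\,2\gamma'b/(1+2\gamma))}$, uniformly in $\lambda$.
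\end{theorem}

\begin{proof}
By \eqref{eq:penalty} and \eqref{eq:approx}, $\norm{\tilde v_n-u_\lambda}_{a_\lambda}\precsim n^{-r}+\lambda^{1/2}n^{-b}+\lambda^{-\gamma}$. The last two terms agree for $\lambda=\lambda_n$. Now \eqref{eq:cea} and \eqref{eq:penalty} give the upper bound.

If the minimum in the lower bound equals $r$, take $V_n=\{u^*+n^{-r}\psi\}$ with a fixed $0\ne\psi\in H^1_0(\Omega)$. Otherwise let $\tau=\lambda_n$ and choose a constant $c_n\in\R^N$ with
\[
\norm{c_n}_{L^2(\dO)}=\norm{u_\tau}_{L^2(\dO)}\precsim\tau^{-1/2-\gamma}=n^{-b},\qquad\int_\Omega f\cdot c_n\le0 .
\]
Then $V_n=\{u^*+c_n,u_\tau\}$ satisfies \eqref{eq:approx}, and its two elements have the same penalty term. For the unpenalized energy $E_0$ we have
\[
E_0(u_\tau)\le E_\tau(u_\tau)<E_0(u^*)\le E_0(u^*+c_n).
\]
So $u_\tau$ is the minimizer for every $\lambda$, and its error is $\succsim\tau^{-\gamma'}$.
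\end{proof}

\begin{remark}[Dependence on the contrast]
On convex domains Theorem~\ref{thm:rates} gives the rate
\[
\min\Big(r,\frac{2Kb}{(K+1)^2}\Big).
\]
For $K=1$ this is the rate $\min(r,b/2)$ of \cite[Section~4]{MZ}. For $K>1$, Theorem~\ref{thm:sharp}(a) shows that no choice of $\lambda$ guarantees a better rate for all systems and all classes satisfying \eqref{eq:approx}. For scalar equations on a non-convex polygon with $K^2>\pi/(\omega-\pi)$, the best guaranteed rate is exactly $\min(r,2\pi b/(\omega K+2\pi))$. Particular ansatz classes may of course do better.
\end{remark}

\appendix
\section{Examples with slow convergence}\label{app}

We prove Theorem~\ref{thm:sharp} and the lower bound in Theorem~\ref{thm:polygon}. By \eqref{eq:error}, the bound \eqref{eq:lower} follows if for each $\lambda\ge1$ there is $0\ne\varphi\in H^1(\Omega)$ such that, uniformly in $\lambda$ and $z\in H^1(\Omega)$,
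\begin{equation}\label{eq:test}
\ell(\varphi)\succsim\lambda^{-\gamma}\norm\varphi_{H^1(\Omega)},\qquad
\lambda\Big|\int_\dO z\cdot\varphi\Big|\precsim\norm{\nabla z}_{L^2(\Omega)}\norm\varphi_{H^1(\Omega)} .
\end{equation}

It suffices to achieve this for $d=2$. Indeed, let $\psi(y)=\prod_i\sin(\pi y_i)$ on $(0,1)^{d-2}$. On $\Omega\times(0,1)^{d-2}$ use the coefficients $A\oplus I$ and the right-hand side $(f+(d-2)\pi^2u^*)\psi$. The solution is $u^*\psi$, and the new functional takes the value $\norm\psi_{L^2}^2\ell(\varphi)$ at $\varphi\psi$. By Fubini's theorem, $\varphi\psi$ satisfies \eqref{eq:test}.

\subsection{A corner singularity}\label{app:corner}

We use the classical example of Meyers \cite{Mey}. Suppose that $\Omega\cap B_{r_0}$ is a sector of angle $\omega\in[\pi,2\pi)$ and that $\gamma=\pi/(\omega K)<1$. Let $\chi$ be a smooth cutoff equal to $1$ for $r\le r_0/4$ and to $0$ for $r\ge r_0/2$. In polar coordinates put
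\[
A=Ke_r\otimes e_r+K^{-1}e_\theta\otimes e_\theta,\qquad u^*=\chi(r)r^\gamma\sin(\pi\theta/\omega).
\]
Since $K\gamma^2=K^{-1}(\pi/\omega)^2$, the function $f=-\dive(A\nabla u^*)$ vanishes near $0$ and is bounded. For $r<r_0/4$ we have $-A\nabla u^*\cdot\nu=\gamma r^{\gamma-1}$ on both sides of the sector.

Choose $\zeta\in C_c^\infty(0,r_0/4)$ with $\int\zeta\dd r=0$ and $\int\zeta r^{\gamma-1}\dd r=1$, and let $\varphi=\zeta(\lambda r)$. Then $\ell(\varphi)=2\gamma\lambda^{-\gamma}$ and $\norm\varphi_{H^1(\Omega)}\sim1$. As $\varphi$ has mean zero on $\dO$, the second part of \eqref{eq:test} follows from the scaled Poincar\'e and trace inequalities on $\Omega\cap B_{r_0/\lambda}$. This proves the lower bound in Theorem~\ref{thm:polygon}. A half disc, with $\omega=\pi$, gives Theorem~\ref{thm:sharp}(b).

\subsection{Coefficients with prescribed flux}

In the remaining examples we choose a gradient and a divergence-free flux first and the coefficients afterwards, as is customary for counterexamples to regularity \cite{Sou}. Let $X,Y\in\R^{N\times2}$ satisfy $X\ne0$ and $|Y|\le k|X|$. On $\R^{N\times2}$ define
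\begin{equation}\label{eq:cayley}
S=\frac{X\otimes Y+Y\otimes X-(X\cdot Y)I}{|X|^2},\qquad A=(I-S)(I+S)^{-1}.
\end{equation}
The map $S$ is symmetric and $SX=Y$. It is trace-free on a plane containing $X$ and $Y$, and equals $-(X\cdot Y)|X|^{-2}I$ on the orthogonal complement. Its norm is therefore $|Y|/|X|\le k$. Hence $A$ has eigenvalues in $[1/K,K]$, depends smoothly on $(X,Y)$, and satisfies
\[
A(X+Y)=X-Y .
\]

We work on a half cylinder with periodic variable $x$ and height $t>0$. For period $2\pi$, the map $(x,t)\mapsto e^{ix-t}$ identifies it conformally with the punctured unit disc; other periods are rescaled first. This change of variables preserves $\mathcal A_K$, the form $a$ and the functional $\ell$, when $f$ is transformed as a density. Our solutions vanish for large $t$, so they define examples on the disc. For smooth $\varphi$, integration by parts gives
\begin{equation}\label{eq:flux}
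\ell(\varphi)=\lim_{t\to0}\int(A\nabla u^*)e_t\cdot\varphi\dd x .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

We may assume $s<\gamma<\frac12$. Put $p=\frac12-\gamma$ and $q=\frac12+\gamma$. Then $p/q<(\frac12-s)/(\frac12+s)=k^2$.

Let $W(r)=\sqrt r\,\mathsf K_\gamma(r)$, where $\mathsf K_\gamma$ is the modified Bessel function of the second kind. It satisfies
\[
-W''+W=pq\,r^{-2}W .
\]
Both $W$ and $W'$ decay exponentially at infinity. As $r\to0$, we have $r^{-p}W(r)\to c_W>0$ and $r^{1-p}W'(r)\to pc_W$. Let $F_0=W^2$, $F_1=r^2(W^2+W'^2)$ and $I_i=\int_0^\infty F_i\dd r/r$. Multiplying the differential equation by $rW$ and integrating gives $I_1=pqI_0$. Moreover $F_i'\in L^1(0,\infty)$ and $\sqrt{F_i(r)}\precsim e^{-p|\log r|}$.

For an integer $L\ge2$, define $w$ with values in $\mathbb C^{L^2-L}=\R^N$ by its components
\[
w_n(x,t)=c_n\sum_{l\ge0}W(nL^lt)e^{inL^lx},\qquad c_n^2=\log(1+1/n),\qquad L\le n<L^2 .
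\]
Then $w$ is smooth for $t>0$ and $\Delta w=-pq\,t^{-2}w$. We claim that, as $L\to\infty$,
\begin{equation}\label{eq:riemann}
\sup_{x,\ 0<t<L^{-2}}\Big(\big||w|^2-I_0\big|+\big|t^2|\nabla w|^2-I_1\big|\Big)\to0 .
\end{equation}

Expand the squares. The diagonal terms sum to $\sum_{n,l}c_n^2F_i(nL^lt)$. The intervals $[nL^lt,(n+1)L^lt)$ tile $[Lt,\infty)$ and have measure $c_n^2\le1/L$ with respect to $\mathrm dr/r$. So this sum differs from $I_i$ by at most
\[
L^{-1}\norm{F_i'}_{L^1}+\int_0^{1/L}F_i\,\frac{\mathrm dr}r .
\]
For the other terms fix $n$ and put $b_l=|\log(nL^lt)|$. If $l\ne l'$, then $b_l+b_{l'}\ge\log L$. Hence
\[
\sum_{l\ne l'}e^{-p(b_l+b_{l'})}\le L^{-p/2}\Big(\sum_le^{-pb_l/2}\Big)^2\precsim L^{-p/2},
\]
uniformly in $n$, $t$ and $L$. Since $\sum_nc_n^2=\log L$, the claim \eqref{eq:riemann} follows.

Let $g=t^q$, so that $\Delta g=-pq\,t^{-2}g$. Put $X=w\otimes\nabla g$ and $Y=g\nabla w$. Then
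\[
\nabla(gw)=X+Y,\qquad\dive(X-Y)=w\Delta g-g\Delta w=0 .
\]
By \eqref{eq:riemann}, the ratio $|Y|^2/|X|^2=t^2|\nabla w|^2/(q^2|w|^2)$ tends uniformly to $p/q<k^2$. Fix $L$ so large that $X\ne0$ and $|Y|\le k|X|$ for $0<t<t_0:=L^{-2}$. Define $A$ by \eqref{eq:cayley} there and by $A=I$ elsewhere.

Let $u^*=\chi(t)gw$, where $\chi$ is smooth, equal to $1$ for $t\le t_0/3$ and to $0$ for $t\ge t_0/2$. Since $|u^*|\precsim t^q$ and $|\nabla u^*|\precsim t^{q-1}$ with $q>\frac12$, we have $u^*\in H^1_0(\Omega)$. The function $f=-\dive(A\nabla u^*)$ is smooth and compactly supported.

Given $\lambda\ge1$, choose $j=L^{l+1}\in[\lambda,L\lambda]$ with $l\ge0$. Let $\varphi$ have the single nonzero component $\varphi_L=e^{ijx-jt}$. On the disc it is harmonic with $\partial_\nu\varphi=j\varphi$. Hence $j\int_\dO z\cdot\varphi=\int_\Omega\nabla z\cdot\nabla\varphi$, which gives the second part of \eqref{eq:test}. Finally $\norm\varphi_{H^1(\Omega)}\sim j^{1/2}$, and \eqref{eq:flux} gives
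\[
\ell(\varphi)=2\pi c_L\lim_{t\to0}t^{-p}\big(qW(jt)-jtW'(jt)\big)=4\pi\gamma c_Lc_W\,j^{1/2-\gamma}.
\]
This is the first part of \eqref{eq:test}.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}(c)}

The example is a quantitative version of the constructions in \cite{BA,CFK}. Let $\varepsilon>0$ be small. Let $m$ be the probability measure on $\R/\mathbb Z$ that divides the mass of each triadic interval among its thirds in the ratio $(1-\varepsilon):(1+2\varepsilon):(1-\varepsilon)$. By induction, adjacent triadic intervals of equal length have mass ratio $1$ or $\big(\frac{1+2\varepsilon}{1-\varepsilon}\big)^{\pm1}$. Also,
\begin{equation}\label{eq:mass}
\sum_{|I|=3^{-n}}m(I)^2=3^{-2\gamma n},\qquad\gamma:=\tfrac12-\tfrac12\log_3(1+2\varepsilon^2).
\end{equation}

Triangulate all boxes $I\times[|I|/3,|I|]$, with $I$ triadic, in the same pattern. The nodes are the four corners and the two trisection points of the lower side. Extend $m$ periodically, and let $\Phi$ be its distribution function with $\Phi(0)=0$. At each node $(x,t)$ put
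\[
v=\Phi(x),\qquad u=\Phi(x+t)-\Phi(x),
\]
and interpolate affinely. For $t\ge1$ put $(v,u)=(x,t)$.

On the box over $I$, the nodal values of $(v,u)$ differ by $O(\varepsilon)m(I)$ from those of an affine map with derivative $m(I)/|I|$ times the identity. Hence both $\nabla u$ and the divergence-free field $\Sigma=(-v_t,v_x)$ equal
\[
\frac{m(I)}{|I|}\big(e_t+O(\varepsilon)\big)
\]
on that box, with absolute constants. Take $\varepsilon=c_0k$ with a small absolute constant $c_0$. Then \eqref{eq:cayley} applies to $X=(\nabla u+\Sigma)/2$ and $Y=(\nabla u-\Sigma)/2$. It yields $A\in\mathcal A_K$ with $A\nabla u=\Sigma$, and $A=I$ for $t>1$.

Let $u^*=\chi(t)u$, where $\chi$ is smooth, equal to $1$ for $t\le2$ and to $0$ for $t\ge3$. Then $f$ is smooth and compactly supported. The energy of $u^*$ is finite by \eqref{eq:mass}, and $u^*\to0$ uniformly as $t\to0$. Thus $u^*\in H^1_0(\Omega)$. Since $v(\cdot,t)\to\Phi$ uniformly, \eqref{eq:flux} gives $\ell(\varphi)=\int\varphi(x,0)\dd m$ for smooth $\varphi$.

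As $m$ is not a multiple of Lebesgue measure on $(0,1)$, there is $\zeta\in C_c^\infty((0,1)\times[0,1))$ with $\int\zeta(x,0)\dd x=0$ and $\int\zeta(x,0)\dd m=1$. Choose $n\ge0$ with $3^n\sim\lambda$. Writing $x_I$ for the left endpoint of $I$, put
\[
\varphi(x,t)=\sum_{|I|=3^{-n}}m(I)\,\zeta\big(3^n(x-x_I),3^nt\big).
\]
Self-similarity and \eqref{eq:mass} give $\ell(\varphi)=3^{-2\gamma n}$ and $\norm\varphi_{H^1(\Omega)}\sim3^{-\gamma n}$. Each summand has mean zero on the boundary. The Poincar\'e and trace inequalities on the squares $I\times(0,|I|)$ therefore give
\[
\Big|\int_\dO z\varphi\Big|\precsim3^{-n}\sum_Im(I)\norm{\nabla z}_{L^2(I\times(0,|I|))}\precsim\lambda^{-1}\norm\varphi_{H^1(\Omega)}\norm{\nabla z}_{L^2(\Omega)} .
\]
So \eqref{eq:test} holds. Since $\gamma\le\frac12-c_*k^2$ for an absolute constant $c_*>0$, the proof is complete.\qed

\end{document}
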